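# A priori error analysis for Neumann boundary control with interior state constraints: Green's formula and nonconvex domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear finite elements on quasi-uniform meshes for a linear-quadratic Neumann control problem in a polygon or polyhedron, with control bounds, interior pointwise state constraints, and a Slater point. For convex domains, Krumbiegel, Meyer and Rösch proved the order $h|\log h|^{1/2}$. We keep their discrete spaces and state equation, but evaluate the state constraint by Green's formula. On convex domains this yields the order $h^{1+\vartheta}$ for some data-dependent $\vartheta>0$, without further hypotheses. The order is $h^{3/2}$ if the control bounds are inactive, whatever the contact set of the state. It is almost $h^{3/2}$ if the contact set is finite with quadratic growth and the bounds are inactive somewhere. For the unmodified scheme, we extend the order $h|\log h|^{1/2}$ to nonconvex Lipschitz domains, provided the control bounds are inactive at re-entrant corners and edges. A planar example shows that this order is attained. Virtual control regularization is covered and adds an explicit term to each upper bound.

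*Key words.* Optimal control, state constraints, boundary control, virtual control, finite elements, Cauchy problem.

## 1. Introduction

This paper deals with the discretization of the problem

$$
\left.\begin{aligned}
&\min\ J(y,u):=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Gamma)}^2,\\
&-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma,\\
&u_a\le u\le u_b\ \text{ on }\Gamma,\qquad y\ge y_c\ \text{ in }K:=\overline{\Omega'},
\end{aligned}\right\}\tag{P}
$$

where $\Omega'\subset\subset\Omega\subset\mathbb R^d$ and $\Gamma=\partial\Omega$. Its solution is denoted by $(\bar y,\bar u)$. The virtual control regularization of (P) is

$$
\left.\begin{aligned}
&\min\ J_\varepsilon(y,u,v):=J(y,u)+\tfrac{\psi}2\|v\|_{L^2(\Omega)}^2,\\
&-\Delta y+y=\phi v\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma,\\
&u_a\le u\le u_b\ \text{ on }\Gamma,\qquad y+\xi v\ge y_c\ \text{ in }K,
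\end{aligned}\right\}\tag{P$^\varepsilon$}
$$

with parameters $\psi,\phi,\xi$ depending on $\varepsilon$. For a piecewise linear approximation $(y_h,u_h,v_h)$ we write

$$\operatorname{err}:=\|\bar u-u_h\|_{L^2(\Gamma)}+\|\bar y-y_h\|_{L^2(\Omega)}.$$

Krumbiegel, Meyer and Rösch [14, Theorem 4.11] proved for convex $\Omega$ that

$$\operatorname{err}\le ch|\log h|^{1/2}\qquad\text{if}\qquad(\phi+\xi)/\sqrt\psi\le(h|\log h|^{1/2})^{1+d}.\tag{1.1}$$

To our knowledge, this is still the best estimate for (P); compare the overview in [10]. The Dirichlet analogue is treated in [15]. For finitely many control parameters, the order in (1.1) is obtained in [17] and improved under assumptions on the active set. Without state constraints more is known. In particular, the order for unconstrained piecewise linear controls on convex domains is $3/2$ when $y_d\in L^2(\Omega)$ [19]. For the influence of large corner angles we refer to [16].

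We analyze two schemes. The *standard scheme* is that of [14]. The *Green scheme* differs only in the state constraint, where the state generated by $u_h$ is evaluated from its discrete boundary values by Green's formula. Put

$$\kappa:=(\phi+\xi h^{-d/2})/\sqrt\psi .$$

Let $s\in(\frac12,1]$ be the regularity exponent of Proposition 2.1, so that $s=1$ for convex domains. Let $\Sigma$ be the set of re-entrant corners or edges. Some results use the following condition.

**(Q)** The contact set $\mathcal A=\{x\in K:\bar y(x)=y_c(x)\}$ is finite and nonempty, $\bar y-y_c\ge c_0\operatorname{dist}(\cdot,\mathcal A)^2$ on $K$ for some $c_0>0$, and $u_a<\bar u<u_b$ at some point of $\Gamma$.

Under Assumptions 1.1 and 1.2, Theorems 4.3 and 5.2 give $\operatorname{err}\le c(\text{rate}+\kappa)$ with the following rates.

| Scheme | Additional hypothesis | Rate |
|---|---|---|
| Green | $\Omega$ convex | $h^{1+\vartheta}$ for some $\vartheta>0$ |
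| Green | $u_a<\bar u<u_b$ on $\Gamma$ | $h^{1/2+s}$ |
| Green | (Q) | $h^r$ for $r\le\frac12+s$, $r<\frac32$ |
| standard | $u_a<\bar u<u_b$ on $\Sigma$ | $h\lvert\log h\rvert^{1/2}$ |
| standard | (Q) | $h$ |

The fourth line contains (1.1). Indeed, $\Sigma$ is empty for convex domains, and the coupling in (1.1) implies $\kappa=o(h)$. The choice $\phi=\xi=0$ gives the unregularized schemes. Theorem 6.1 shows that the standard scheme cannot improve on the rate in (1.1) for general data, so the first two lines require a change of the scheme.

As in [9], we compare the two optimality systems. The consistency error of the constraint is then tested with the difference of two multipliers. Bounding this difference by a constant gives only the square root of the consistency error. We use instead that the associated adjoint state has small Cauchy data where the control bounds are inactive. Near that part of the boundary, the Cauchy problem is Hölder stable with any exponent below one.

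The continuation techniques are classical; see [1]. So is the extraction of point values from finite element solutions by Green's formula [3]. Our contribution is their use in the error analysis of (P).

Section 2 treats the continuous problem, and Section 3 introduces the discretization. Section 4 contains the convergence analysis and the main theorem. The standard scheme is the subject of Section 5, and the example follows in Section 6.

### 1.1. Assumptions and notation

We write $A=-\Delta+1$, $a(\cdot,\cdot)$ for the inner product of $H^1(\Omega)$, and $\tau$ for the trace operator. The subscripts $\Omega$ and $\Gamma$ indicate $L^2$-norms and inner products. For a measure $\sigma\in\mathcal M(K)$, $\|\sigma\|$ is its total variation and $\langle\sigma,f\rangle=\int_Kf\,d\sigma$. The compact set $\Sigma$ consists of those $x\in\Gamma$ for which $\Omega\cap B_R(x)$ is nonconvex for every $R>0$.

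**Assumption 1.1.** $\Omega$ is a bounded Lipschitz polygon or polyhedron, $d\in\{2,3\}$, $y_d\in L^2(\Omega)$, $y_c\in C(K)$, $\nu,\psi>0$, and $\phi,\xi\ge0$. The bounds $u_a\le u_b$ are real constants, and $u_a=-\infty$ or $u_b=\infty$ is also allowed.

**Assumption 1.2.** There are $\gamma>0$ and $\hat u\in L^2(\Gamma)$ with $u_a\le\hat u\le u_b$ whose state satisfies $\hat y\ge y_c+\gamma$ in $K$.

Both assumptions are in force throughout, and both follow from those of [14]. All discrete statements are meant for $h\le h_0$. Neither $h_0$ nor the generic constant $c$ depends on $h,\psi,\phi,\xi$.

## 2. The state constrained problem

We collect regularity results and optimality conditions, and then prove the continuation estimates.

### 2.1. Regularity and representation of the state

Define $Gf,Sg\in H^1(\Omega)$ by $a(Gf,z)=(f,z)_\Omega$ and $a(Sg,z)=(g,z)_\Gamma$ for all $z\in H^1(\Omega)$. Both operators preserve nonnegativity. Let $\|g\|_{1/2}$ be the sum of the $H^{1/2}$-norms of $g$ on the faces of $\Gamma$. For $z=Gf+Sg$ and smooth $\eta$, the product rule gives

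$$\eta z=G(\eta f-2\nabla\eta\cdot\nabla z-z\Delta\eta)+S(\eta g+z\partial_n\eta).\tag{2.1}$$

**Proposition 2.1.**

(i) *For $D\subset\subset\Omega$ we have $\|Sg\|_{H^{3/2}(\Omega)}+\|Sg\|_{C^2(\bar D)}\le c\|g\|_\Gamma$.*

(ii) *There is $s\in(\frac12,1]$ such that $\|Gf+Sg\|_{H^{1+s}(\Omega)}\le c(\|f\|_\Omega+\|g\|_{1/2})$. For convex $\Omega$ we can and do take $s=1$. For a nonconvex polygon with largest angle $\omega$, any $s\in(\frac12,\pi/\omega)$ is possible.*

(iii) *If $\eta\in C^\infty(\bar\Omega)$ vanishes near $\Sigma$, then $\|\eta(Gf+Sg)\|_{H^2(\Omega)}\le c(\|f\|_\Omega+\|g\|_{1/2})$.*

*Proof.* Part (i) follows from [12] and interior regularity. For (ii) see [11], [8, §23] and [19, Theorem 3]. For (iii), a partition of unity reduces the claim to $\eta$ supported in a small open cube whose intersection with $\Omega$ is convex. Apply (2.1) and (ii) on this intersection. ∎

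Since $s>\frac12$, functions in $H^{1+s}(\Omega)$ are continuous on $\bar\Omega$ and have traces in $H^1(\Gamma)$.

Let $\Phi\in W^{1,1}(\mathbb R^d)$ be the decaying fundamental solution of $A$. It is positive and radially decreasing. By Green's formula, the operator $T:L^2(\Gamma)\to C(K)$, $Tg=(Sg)|_K$, satisfies

$$(Tg)(x)=\int_\Gamma\big[\Phi(x-\zeta)g(\zeta)-\partial_{n(\zeta)}\Phi(x-\zeta)\,(Sg)(\zeta)\big]\,ds(\zeta).\tag{2.2}$$

For $\sigma\in\mathcal M(K)$ we set

$$w_\sigma=\Phi*\sigma,\qquad q_\sigma=w_\sigma-S\partial_nw_\sigma,\qquad N(\sigma)=\max_{|\alpha|\le2}\max_\Gamma|\partial^\alpha w_\sigma|.$$

Integrate (2.2) against $\sigma$ and use the symmetry of $\tau S$. Together with Proposition 2.1(ii), this gives

$$T^*\sigma=\tau q_\sigma,\qquad\|q_\sigma\|_{H^1(\Gamma)}+\|S\partial_nw_\sigma\|_{H^{1+s}(\Omega)}\le cN(\sigma)\le c\|\sigma\|.\tag{2.3}$$

Fix $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ near $K$, and put $f_\sigma=2\nabla\chi\cdot\nabla w_\sigma+w_\sigma\Delta\chi$. Then $f_\sigma$ is smooth, $\|f_\sigma\|_\Omega\le c\|\sigma\|$, and $A(\chi w_\sigma)=\sigma-f_\sigma$. Consequently

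$$q_\sigma=\chi w_\sigma+Gf_\sigma,\qquad a(z,q_\sigma)=\langle\sigma,z\rangle\quad\forall z\in H^1(\Omega)\cap W^{1,\infty}_{\rm loc}(\Omega).\tag{2.4}$$

### 2.2. Optimality conditions and regularity of the control

Problem (P) has a unique solution. Assumption 1.2 yields the usual Karush–Kuhn–Tucker conditions; cf. [7] and [14, Theorem 2.4].

**Proposition 2.2.** *A feasible control $\bar u$ is optimal if and only if there is $0\le\mu\in\mathcal M(K)$ with $\langle\mu,\bar y-y_c\rangle=0$ such that*

$$\lambda:=\nu\bar u+\tau G(\bar y-y_d)-T^*\mu$$

*satisfies $(\lambda,u-\bar u)_\Gamma\ge0$ for all $u\in L^2(\Gamma)$ with $u_a\le u\le u_b$.*

With $\bar g=-\nu^{-1}G(\bar y-y_d-f_\mu)\in H^{1+s}(\Omega)$, it follows that

$$\bar u=\min\{u_b,\max\{u_a,\bar g\}\},\qquad\lambda=\nu(\bar u-\bar g)\qquad\text{on }\Gamma.\tag{2.5}$$

Thus $\bar u,\lambda\in C(\Gamma)\cap H^1(\Gamma)$ and $\bar y\in H^{1+s}(\Omega)$. From now on we fix an exponent

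$$r\in(1,\tfrac12+s],\qquad\text{with }r<\tfrac32\text{ unless }u_a<\bar u<u_b\text{ on }\Gamma.\tag{2.6}$$

Extend $\bar g$ to a function in $H^{1+s}(\mathbb R^d)$. Its trace on any hyperplane lies in $H^r$. The map $f\mapsto|f|$ preserves $H^r(\mathbb R^{d-1})$ for $1<r<3/2$ [4]. For such $r$, (2.5) therefore extends $\bar u$ and $\lambda$ from each face to its hyperplane so that $\bar u,\lambda,|\lambda|\in H^r_{\rm loc}$. If $u_a<\bar u<u_b$ on $\Gamma$, we simply have $\bar u=\tau\bar g$ and $\lambda=0$.

### 2.3. Continuation from the boundary

**Lemma 2.3.** *Let $x_0\in\Gamma$, $B=B_R(x_0)$ and $\theta\in(0,1)$. There are $\rho,c>0$ such that every solution $w\in L^1(B)$ of $Aw=0$ in $B$ satisfies*

$$\|w\|_{C^2(B_\rho(x_0))}\le c\|w\|_{L^1(B\setminus\Omega)}^\theta\|w\|_{L^1(B)}^{1-\theta}.$$

*Proof.* Normalize $\|w\|_{L^1(B)}=1$ and put $E=\|w\|_{L^1(B\setminus\Omega)}\le1$. By the interior analyticity estimates there is $L\ge4/R$ with the following property. For $z\in B_{R/4}(x_0)$ and $t\le1/L$, the Taylor polynomial $P_n$ of $w$ at $z$ satisfies $|w-P_n|\le c(Lt)^n$ on $B_t(z)$ for all $n\ge0$.

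The exterior cone condition provides $\alpha\in(0,\frac12)$ such that, for every small $\rho$, some $z$ satisfies $|z-x_0|=\rho$ and $B_{2\alpha\rho}(z)\subset B\setminus\Omega$. Put $b=6/\alpha$, and fix $\rho$ so small that also $6L\rho\le b^{-\theta/(1-\theta)}$.

Interior estimates give $|w|\le cE$ on $B_{\alpha\rho}(z)$. Chebyshev's inequality for polynomials, applied on the lines through $z$, gives

$$\sup_{B_{3\rho}(z)}|P_n|\le b^n\sup_{B_{\alpha\rho}(z)}|P_n|.$$

Hence

$$\sup_{B_{3\rho}(z)}|w|\le c\big(b^nE+(6L\rho)^n\big)\le c\big(b^nE+b^{-n\theta/(1-\theta)}\big).$$

Choose $n$ with $b^n\le E^{\theta-1}<b^{n+1}$, or let $n\to\infty$ if $E=0$. Then $|w|\le cE^\theta$ on $B_{2\rho}(x_0)$, and interior estimates finish the proof. ∎

**Proposition 2.4.** *Let $\Gamma_0\subset\Gamma$ be relatively open and nonempty. The following estimates hold uniformly for $\sigma$ in a bounded subset of $\mathcal M(K)$.*

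(i) *For every compact $\Sigma_0\subset\Gamma_0$ and every $\theta\in(0,1)$, there is an open set $U\supset\Sigma_0$ with $\|q_\sigma\|_{H^1(\Omega\cap U)}\le c\|q_\sigma\|_{L^1(\Gamma_0)}^\theta$.*

(ii) *For every $\theta\in(0,1)$ we have $N(\sigma)\le c\|q_\sigma\|_{L^1(\Gamma)}^\theta$.*

(iii) *If $\Omega$ is convex, there is $\theta\in(0,1)$ with $N(\sigma)\le c\|q_\sigma\|_{L^1(\Gamma_0)}^\theta$.*

*Proof.* Write $q=q_\sigma$ and $E=\|q\|_{L^1(\Gamma_0)}\le c$. The double layer potential

$$\mathcal D(x)=\int_{\Gamma_0}\partial_{n(\zeta)}\Phi(x-\zeta)\,q(\zeta)\,ds(\zeta)$$

satisfies $\|\mathcal D\|_{L^1(\mathbb R^d)}\le cE$.

(i) Let $x_0\in\Sigma_0$. Choose $B=B_R(x_0)$ disjoint from $\operatorname{supp}\chi$ with $B\cap\Gamma\subset\Gamma_0$. For $z\in C_c^\infty(B)$, (2.4) gives

$$\int_\Omega q\,Az=-(q,\partial_nz)_\Gamma=-\int_{\mathbb R^d}\mathcal D\,Az.$$

Thus $w=1_\Omega q+\mathcal D$ solves $Aw=0$ in $B$. Moreover $\|w\|_{L^1(B)}\le c$ and $\|w\|_{L^1(B\setminus\Omega)}\le cE$. Lemma 2.3 yields $\|q\|_{L^1(\Omega\cap B_\rho(x_0))}\le cE^\theta$.

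Take $\eta\in C_c^\infty(B_\rho(x_0))$ with $0\le\eta\le1$ and $\eta=1$ near $x_0$. From $a(q,\eta^6q)=0$ and Hölder's inequality we obtain

$$\|\eta^3q\|_{H^1(\Omega)}=\|q\nabla(\eta^3)\|_\Omega\le c\|\eta^2q\|_\Omega\le c\|\eta^3q\|_{L^4(\Omega)}^{2/3}\|q\|_{L^1(\Omega\cap B_\rho(x_0))}^{1/3}.$$

Since $H^1(\Omega)\hookrightarrow L^4(\Omega)$, it follows that $\|\eta^3q\|_{H^1(\Omega)}\le cE^\theta$. A finite covering of $\Sigma_0$ proves (i).

(ii) Take $\Gamma_0=\Gamma$. For $x\notin\bar\Omega$ we have $\Phi(x-\cdot)=S\partial_n\Phi(x-\cdot)$ in $\Omega$, so (2.3) shows that $w_\sigma(x)=\mathcal D(x)$. Apply Lemma 2.3 to $w_\sigma$ and cover $\Gamma$ by finitely many balls.

(iii) The function $q$ solves $Aq=0$ in the connected open set $\Omega\setminus\operatorname{conv}K$, and is locally bounded there uniformly in $\sigma$. By (i), its $L^2$-norm on some ball in this set is at most $cE^{1/2}$. Now iterate the three-balls inequality along chains of balls [1, Section 5]. On any given compact subset, this bounds the $C^1$-norm of $q$ by $cE^{\theta_1}$ for some $\theta_1>0$.

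Let $\eta\in C_c^\infty(\Omega)$ equal one near $\operatorname{conv}K$. Then $(1-\eta)q=G(2\nabla\eta\cdot\nabla q+q\Delta\eta)$. Taking $\operatorname{supp}\nabla\eta$ as the compact subset, we get $\|q\|_{L^1(\Gamma)}\le cE^{\theta_1}$. Now use (ii). ∎

## 3. Regularization and discretization

### 3.1. Discretization of the state equation and the constraint

We use conforming, shape regular, quasi-uniform simplicial meshes. Let $V_h$ be the space of continuous piecewise linear functions, $I_h$ the nodal interpolation, and $R_h$ the $a$-orthogonal projection onto $V_h$. Put $G_h=R_hG$ and $S_h=R_hS$. Standard approximation and duality arguments [5], combined with Proposition 2.1, give

$$
\begin{gathered}
\|z-R_hz\|_{H^1(\Omega)}\le ch^t\|z\|_{H^{1+t}(\Omega)}\qquad(0\le t\le1),\\
h^{-s}\|z-R_hz\|_\Omega+h^{-1/2}\|z-R_hz\|_\Gamma\le c\|z-R_hz\|_{H^1(\Omega)}.
\end{gathered}\tag{3.1}
$$

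Applying the inverse estimate $\|z_h\|_{L^\infty}\le ch^{-1/2}\|z_h\|_{H^1}$ to $G_hf-I_hGf$ yields

$$\|G_hf\|_{L^\infty(\Omega)}\le c\|f\|_\Omega.\tag{3.2}$$

For $D\subset\subset D'\subset\subset\Omega$, the interior estimate of Schatz and Wahlbin [20] reads

$$\|z-R_hz\|_{W^{1,\infty}(D)}\le c\min_{z_h\in V_h}\|z-z_h\|_{W^{1,\infty}(D')}+c\|z-R_hz\|_{L^2(D')}.$$

With (3.1) and Proposition 2.1(i), it implies

$$\|(S-S_h)g\|_{W^{1,\infty}(D)}\le ch\|g\|_\Gamma.\tag{3.3}$$

We consider two approximations $T_h$ of $T$. The standard one is $T_h^{\rm st}g=(S_hg)|_K$. The Green scheme uses

$$(T_h^{\rm Gr}g)(x)=\int_\Gamma\big[\Phi(x-\zeta)g(\zeta)-\partial_{n(\zeta)}\Phi(x-\zeta)\,(S_hg)(\zeta)\big]\,ds(\zeta),\qquad x\in K.\tag{3.4}$$

**Lemma 3.1.** *Both choices satisfy $\|(T-T_h)g\|_{C(K)}\le ch^{1/2+s}\|g\|_\Gamma$. Moreover,*

$$|a((S-S_h)g,\chi w_\sigma)|\le ch^2|\log h|\,\|g\|_\Gamma\|\sigma\|,\tag{3.5}$$

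$$|\langle\sigma,(T-T_h^{\rm Gr})\bar u\rangle|\le ch^{2s}N(\sigma).\tag{3.6}$$

*Proof.* Put $e=(S-S_h)g$, so that $\|e\|_{H^1(\Omega)}\le ch^{1/2}\|g\|_\Gamma$. Let $\Phi^h=(1-\eta(\cdot/h))\Phi$, where $\eta\in C_c^\infty(B_1(0))$ equals one near $0$. Near the origin we have $|\Phi|\le c|x|^{2-d}|\log|x||$ and $|\nabla^k\Phi|\le c|x|^{2-d-k}$ for $k=1,2$. Therefore

$$\|\Phi-\Phi^h\|_{W^{1,1}(\mathbb R^d)}+h\|\Phi^h\|_{W^{2,1}(\mathbb R^d)}\le ch|\log h|.$$

The Scott–Zhang interpolant $z_h$ of $\chi(\Phi^h*\sigma)$ is supported in a fixed $D\subset\subset\Omega$ and satisfies $\|\chi w_\sigma-z_h\|_{W^{1,1}}\le ch|\log h|\|\sigma\|$. Galerkin orthogonality and (3.3) prove (3.5).

We also have $|a(e,Gf_\sigma)|\le ch^s\|e\|_{H^1(\Omega)}\|\sigma\|$. By (2.4), the first assertion follows for $T_h^{\rm st}$.

Finally, (2.2) and (3.4) give

$$\langle\sigma,(T-T_h^{\rm Gr})g\rangle=-(\partial_nw_\sigma,e)_\Gamma=-a((S-S_h)\partial_nw_\sigma,e).$$

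By (2.3), the modulus is at most $ch^sN(\sigma)\|e\|_{H^1(\Omega)}$. This proves the first assertion for $T_h^{\rm Gr}$. It also proves (3.6), because $\bar y\in H^{1+s}(\Omega)$. ∎

### 3.2. Discretization of the boundary control

Let $U_h=\tau V_h$, with nodes $x_i$, nodal basis functions $b_i$, and patches $\omega_i=\operatorname{supp}b_i$. Carstensen's operator

$$\Pi_hu=\sum_i\frac{(u,b_i)_\Gamma}{(1,b_i)_\Gamma}\,b_i$$

preserves the control bounds, is $L^2$-stable, and satisfies $\|u-\Pi_hu\|_\Gamma\le ch\|u\|_{H^1(\Gamma)}$; see [6] and [14, Section 3.2]. For $\bar u$ we need a more accurate approximation. It uses a mean-preserving limiter, in the spirit of [21], followed by nodal averaging.

**Lemma 3.2.** *There is $\tilde u_h\in U_h$ with $\min_{\omega_i}\bar u\le\tilde u_h(x_i)\le\max_{\omega_i}\bar u$ for all $i$, and*

$$\|\bar u-\tilde u_h\|_\Gamma\le ch^r,\qquad|(\bar u-\tilde u_h,q)_\Gamma|\le ch^{1+r}\|q\|_{H^1(\Gamma)},\qquad|(\bar u-\tilde u_h,\lambda)_\Gamma|\le ch^{2r}$$

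*for all $q\in H^1(\Gamma)$.*

*Proof.* By Section 2.2, $\|\bar u-I_h\bar u\|_\Gamma\le ch^r$. On a boundary element $e$, let $M_e=\max_e\bar u$ if $\int_e(\bar u-I_h\bar u)\ge0$, and $M_e=\min_e\bar u$ otherwise. Choose $t_e\in[0,1]$ such that

$$p_e=(1-t_e)I_h\bar u+t_eM_e$$

has the same integral over $e$ as $\bar u$. The affine function $p_e-I_h\bar u$ does not change sign on $e$. Hence its $L^2(e)$-norm is at most $c\|\bar u-I_h\bar u\|_{L^2(e)}$.

Let $p$ be the piecewise affine function with $p|_e=p_e$, and set

$$\tilde u_h(x_i)=|\omega_i|^{-1}\sum_{e\subset\omega_i}|e|\,p_e(x_i).$$

The nodal bounds are immediate. The averaging is $L^2$-stable and reproduces $I_h\bar u$, which gives the first estimate.

The function $\bar u-p$ has mean zero on every element. Further, $\tilde u_h-p=\sum_ig_i$, where $g_i=(\tilde u_h(x_i)-p_e(x_i))b_i$ on each $e\subset\omega_i$. Each $g_i$ has mean zero on $\omega_i$, and $\sum_i\|g_i\|_\Gamma^2\le ch^{2r}$. Poincaré's inequality on elements and patches gives the second estimate.

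For the third estimate we may assume $r<3/2$, since otherwise $\lambda=0$. Let $\omega_e$ be the union of the patches containing $e$. If $\lambda$ has no zero in $\omega_e$, then $\bar u$ equals one of the bounds there, and $\tilde u_h=\bar u$ on $e$. It therefore suffices to show that $\lambda$ has $L^2$-norm at most $ch^r$ on the union of the remaining elements.

Suppose first that $\omega_e$ lies in one face and contains a zero $x_0$ of $\lambda$. Let $B$ be the ball of radius $3h$ about $x_0$ in the hyperplane of that face, and let $f=|\lambda|$ be extended as in Section 2.2. Second differences annihilate affine functions. So the Bramble–Hilbert lemma and $H^r(B)\hookrightarrow C(\bar B)$ give

$$0\le f(x)\le f(x)+f(2x_0-x)-2f(x_0)\le ch^{r-(d-1)/2}|f|_{H^r(B)}\qquad(x\in B).$$

Thus $\|\lambda\|_{L^2(e)}\le ch^r|f|_{H^r(B)}$. The balls have bounded overlap, so we can sum the squares.

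If $\omega_e$ contains a zero but does not lie in one face, summing oscillations gives

$$\|\lambda\|_{L^2(e)}\le c\sum_{e'\subset\omega_e}\big(h\|\nabla\lambda\|_{L^2(e')}+h^r|\lambda|_{H^r(e')}\big).$$

These $e'$ lie in strips of width $ch$ along the boundaries of the faces. Since $0<r-1<\frac12$, the fractional Hardy inequality [11, Theorem 1.4.4.3] bounds the $L^2$-norm of $\nabla\lambda$ on these strips by $ch^{r-1}$. Summation completes the proof. ∎

### 3.3. The discrete regularized problem

For either choice of $T_h$, the discrete problem is

$$
\left.\begin{aligned}
&\min_{(u_h,v_h)\in U_h\times V_h}J_\varepsilon(y_h,u_h,v_h),\qquad y_h=S_hu_h+\phi G_hv_h,\\
&u_a\le u_h\le u_b\ \text{ on }\Gamma,\qquad Y_h:=T_hu_h+\phi G_hv_h+\xi v_h\ge y_c\ \text{ in }K.
\end{aligned}\right\}\tag{P$_h^\varepsilon$}
$$

For $T_h=T_h^{\rm st}$ we have $Y_h=y_h+\xi v_h$, and this is exactly the discrete problem of [14]. As there, the constraint is imposed throughout $K$ and all integrals are exact. We do not discuss quadrature or solution algorithms.

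Since $\Pi_h\hat u\to\hat u$ in $L^2(\Gamma)$, Lemma 3.1 gives $T_h\Pi_h\hat u\ge y_c+\gamma/2$. Hence there is a unique solution, denoted from now on by $(y_h,u_h,v_h)$. There is also a multiplier $0\le\mu_h\in\mathcal M(K)$ with $\langle\mu_h,Y_h-y_c\rangle=0$ such that the solution minimizes the Lagrangian $J_\varepsilon-\langle\mu_h,Y_h-y_c\rangle$ subject to the control bounds. Put

$$\lambda_h=\nu u_h+\tau G_h(y_h-y_d)-T_h^*\mu_h,\qquad m_i=(\lambda_h,b_i)_\Gamma.$$

Varying a single nodal value gives

$$m_i\,(t-u_h(x_i))\ge0\qquad\text{for all real }t\in[u_a,u_b].\tag{3.7}$$

**Lemma 3.3.** *The quantities $\|u_h\|_\Gamma$, $\|y_h\|_\Omega$ and $\|\mu_h\|$ are uniformly bounded, and*

$$\|v_h\|_\Omega\le c\,\frac{\phi+\xi h^{-d/2}}{\psi},\qquad\|y_h-S_hu_h\|_{L^\infty(\Omega)}+\|Y_h-T_hu_h\|_{C(K)}\le c\kappa^2.\tag{3.8}$$

*Proof.* Comparing the Lagrangian at the solution and at $(\Pi_h\hat u,0)$ gives $J_\varepsilon(y_h,u_h,v_h)+\frac\gamma2\|\mu_h\|\le c$. The derivative of the Lagrangian with respect to $v$ vanishes. Testing it with $v_h$, and using (3.2) and an inverse estimate, we find

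$$\psi\|v_h\|_\Omega^2=\langle\mu_h,\phi G_hv_h+\xi v_h\rangle-\phi(y_h-y_d,G_hv_h)_\Omega\le c(\phi+\xi h^{-d/2})\|v_h\|_\Omega.$$

This is the first estimate. The left-hand side of the second is at most $c(\phi+\xi h^{-d/2})\|v_h\|_\Omega$. ∎

**Remark 3.4.** The computations in [14, Table 6.1] use $d=2$, $\phi=\xi=1$ and $\psi\sim h^{-6}$. For these parameters, (3.8) gives $\|v_h\|_\Omega=O(h^5)$. This is the order that was observed there and left unexplained.

## 4. Convergence analysis

By Lemma 3.3, $\operatorname{err}$ is bounded, so we may assume $\kappa\le1$. Set

$$\sigma=\mu-\mu_h,\qquad d_h=\tilde u_h-u_h,\qquad\mathcal E^2=\|d_h\|_\Gamma^2+(\lambda_h,d_h)_\Gamma+\langle\mu_h,\bar y-y_c\rangle.$$

The measure $\sigma$ is uniformly bounded. All three terms of $\mathcal E^2$ are nonnegative, since (3.7) gives $m_id_h(x_i)\ge0$ for every $i$. From (3.1), Lemma 3.2 and (3.8) we obtain

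$$\|\bar y-S_h\tilde u_h\|_\Omega\le ch^r,\qquad\operatorname{err}\le c(\|d_h\|_\Gamma+h^r+\kappa).\tag{4.1}$$

### 4.1. Comparison of the optimality systems

**Lemma 4.1.** *For both schemes,*

$$\mathcal E^2\le c\big(h^{2r}+\kappa^2+h^2N(\sigma)+|\langle\sigma,(T-T_h)\bar u\rangle|\big).\tag{4.2}$$

*If $\Gamma_0\subset\Gamma$ is relatively open and $u_a<\bar u<u_b$ on $\overline{\Gamma_0}$, then also*

$$\|q_\sigma\|_{L^1(\Gamma_0)}\le c\big(\mathcal E+h^r+\kappa+hN(\sigma)\big).\tag{4.3}$$

*Proof.* Subtracting the definitions of $\lambda$ and $\lambda_h$ gives

$$\lambda-\lambda_h=\nu d_h+\tau G_hS_hd_h-T_h^*\sigma+\ell_h,\tag{4.4}$$

where

$$
\begin{aligned}
\ell_h={}&\nu(\bar u-\tilde u_h)+\tau(G-G_h)(\bar y-y_d)-(T-T_h)^*\mu\\
&+\tau G_h(\bar y-S_h\tilde u_h)-\tau G_h(y_h-S_hu_h).
\end{aligned}
$$

By (3.1), (4.1) and Lemmas 3.1–3.3, we have $\|\ell_h\|_\Gamma\le c(h^r+\kappa^2)$. Test (4.4) with $d_h$. Since $(G_hS_hd_h,d_h)_\Gamma=\|S_hd_h\|_\Omega^2\ge0$, we get

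$$\nu\|d_h\|_\Gamma^2+(\lambda_h,d_h)_\Gamma\le(\lambda,d_h)_\Gamma+\langle\sigma,T_hd_h\rangle+\|\ell_h\|_\Gamma\|d_h\|_\Gamma.$$

Proposition 2.2 and Lemma 3.2 yield $(\lambda,d_h)_\Gamma\le(\lambda,\tilde u_h-\bar u)_\Gamma\le ch^{2r}$. Next, split

$$T_hd_h=(T_h-T)\bar u+T_h(\tilde u_h-\bar u)+(\bar y-Y_h)+(Y_h-T_hu_h).$$

The first term appears in (4.2), and the last contributes at most $c\kappa^2$. By (2.3) and Lemmas 3.1 and 3.2,

$$|\langle\sigma,T_h(\tilde u_h-\bar u)\rangle|\le ch^{1+r}N(\sigma)+ch^{2r}.$$

Complementarity and feasibility give

$$\langle\sigma,\bar y-Y_h\rangle=\langle\mu,y_c-Y_h\rangle-\langle\mu_h,\bar y-y_c\rangle\le-\langle\mu_h,\bar y-y_c\rangle.$$

Young's inequality now proves (4.2). In particular, $\mathcal E$ is bounded.

There is $\delta>0$ such that $u_a+\delta\le\bar u\le u_b-\delta$ on every patch $\omega_i$ meeting $\Gamma_0$. On these patches $\lambda=0$. Taking $t=\tilde u_h(x_i)\pm\delta$ in (3.7) gives $\delta|m_i|\le m_id_h(x_i)$ for the corresponding nodes. Therefore

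$$\|\Pi_h(\lambda-\lambda_h)\|_{L^1(\Gamma_0)}\le\sum_{\omega_i\cap\Gamma_0\ne\emptyset}|m_i|\le\mathcal E^2/\delta\le c\,\mathcal E.$$

Apply $\Pi_h$ to (4.4) and use $\|\Pi_hT_h^*\sigma-q_\sigma\|_\Gamma\le ch^r+chN(\sigma)$. This proves (4.3). ∎

### 4.2. Finite contact sets

**Lemma 4.2.** *Assume (Q), and let $\Gamma_0\subset\Gamma$ be relatively open and nonempty. For both schemes and all Lipschitz functions $f$ on $K$,*

$$|\langle\sigma,f\rangle|\le c\|f\|_{C^{0,1}(K)}\big(\mathcal E+\|q_\sigma\|_{L^1(\Gamma_0)}\big).$$

*Proof.* Let $\mu_h'$ be the image of $\mu_h$ under a Borel nearest point map $K\to\mathcal A$. Write $\sigma=\sigma_1+\sigma_2$ with $\sigma_1=\mu-\mu_h'$ and $\sigma_2=\mu_h'-\mu_h$. By the Cauchy–Schwarz inequality and (Q),

$$|\langle\sigma_2,f\rangle|\le\|f\|_{C^{0,1}(K)}\langle\mu_h,\operatorname{dist}(\cdot,\mathcal A)\rangle\le c\|f\|_{C^{0,1}(K)}\,\mathcal E.$$

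Taking $f=Tg$ shows that $\|q_{\sigma_2}\|_\Gamma\le c\,\mathcal E$.

The measure $\sigma_1$ belongs to the finite-dimensional space $\mathcal M(\mathcal A)$. On this space, $\sigma'\mapsto\|q_{\sigma'}\|_{L^1(\Gamma_0)}$ is a norm. Indeed, if it vanishes, then $q_{\sigma'}$ vanishes on an open set by Proposition 2.4(i). By analyticity it vanishes on the connected set $\Omega\setminus\mathcal A$, and so $\sigma'=Aq_{\sigma'}=0$. Hence

$$\|\sigma_1\|\le c\|q_{\sigma_1}\|_{L^1(\Gamma_0)}\le c\big(\|q_\sigma\|_{L^1(\Gamma_0)}+\mathcal E\big).\qquad∎$$

### 4.3. A priori error estimates

We come to the main result.

**Theorem 4.3.** *Let Assumptions 1.1 and 1.2 hold, and let $T_h=T_h^{\rm Gr}$.*

(i) *If $\Omega$ is convex, there is $\vartheta>0$, depending on the data of (P), such that*
$$\operatorname{err}\le c(h^{1+\vartheta}+\kappa).$$

(ii) *If $u_a<\bar u<u_b$ on $\Gamma$, in particular if there are no control bounds, then*
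$$\operatorname{err}\le c(h^{1/2+s}+\kappa).$$

(iii) *If (Q) holds, then for every $r\le\frac12+s$ with $r<\frac32$,*
$$\operatorname{err}\le c(h^r+\kappa).$$

*Proof.* Put $X=\mathcal E+h^r+\kappa$ and $N=N(\sigma)$. By (4.2) and (3.6),

$$X^2\le c(h^{2r}+\kappa^2+h^{2s}N).\tag{4.5}$$

*Step 1: a conditional estimate.* Suppose that, for some $\theta\in(0,1)$ and some $\Gamma_0$ as in Lemma 4.1,

$$N\le c\big(\mathcal E+\|q_\sigma\|_{L^1(\Gamma_0)}\big)^\theta.\tag{4.6}$$

Then (4.3) gives $N\le c(X+hN)^\theta$, and hence $N\le cX^\theta+ch^{\theta/(1-\theta)}$. Insert this into (4.5). Since $s\le1$, we have $2s+\frac\theta{1-\theta}\ge\frac{4s}{2-\theta}$. Young's inequality and (4.1) therefore yield

$$\operatorname{err}\le cX\le c\big(h^r+h^{2s/(2-\theta)}+\kappa\big).\tag{4.7}$$

*Step 2: proof of (ii) and (iii).* Take $\theta=2/(1+2s)<1$, so that $2s/(2-\theta)=\frac12+s$. In case (ii), we may choose $r=\frac12+s$, and Proposition 2.4(ii) gives (4.6) with $\Gamma_0=\Gamma$.

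In case (iii), choose a nonempty $\Gamma_0$ on whose closure the bounds are inactive. Apply Lemma 4.2 to $f=(\partial^\alpha\Phi)(\zeta-\cdot)$ for $\zeta\in\Gamma$ and $|\alpha|\le2$. This gives (4.6) with exponent one, and thus with exponent $\theta$ by boundedness.

*Step 3: proof of (i) unless $\bar u\equiv u_a<u_b$.* Now $s=1$. If $u_a<\bar u<u_b$ somewhere, Proposition 2.4(iii) gives (4.6) for some $\theta>0$. Both exponents of $h$ in (4.7) then exceed one.

Otherwise $\bar u$ is identically equal to one bound, because it is continuous and $\Gamma$ is connected. If $\bar u\equiv u_b$, then $\bar y\ge\hat y\ge y_c+\gamma$ in $K$. So $\mu=0$ and $N\le c\|\mu_h\|\le c\,\mathcal E^2$, and (4.5) gives $X\le c(h^r+\kappa)$.

*Step 4: the case $\bar u\equiv u_a<u_b$.* By (4.5), $X\le c(h+\kappa)$. We may therefore assume $\kappa\le h$, and then $\mathcal E\le ch$. Since $\lambda\ge0$ and $T^*\mu\ge0$, the zero measure is also a multiplier, and we choose $\mu=0$. If $\mu_h=0$, then $N=0$ and (4.5) proves the claim.

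Otherwise there is $x\in K$ with $Y_h(x)=y_c(x)\le\bar y(x)$. Put $z_h=u_h-u_a=-d_h\ge0$. Lemma 3.1 and (3.8) give

$$(z_h,q_{\delta_x})_\Gamma=(Tz_h)(x)\le\|(T-T_h)(\bar u+z_h)\|_{C(K)}+c\kappa^2\le ch^2.$$

By convexity, $\partial_n\Phi(\cdot-x)\le0$ on $\Gamma$. Hence $q_{\delta_x}\ge\Phi(\cdot-x)$, which is bounded below by a positive constant. It follows that $\|z_h\|_{L^1(\Gamma)}\le ch^2$.

The function $f=-\lambda-\tau q_\sigma$ is the trace of a function bounded in $H^2(\Omega)$. It is therefore bounded in $H^1(\Gamma)\cap C^{0,1/2}(\Gamma)$. Equation (4.4) becomes

$$\lambda_h+f=\nu z_h+\tau G_hS_hz_h+\ell_h',\qquad\|\ell_h'\|_\Gamma\le ch^r.\tag{4.8}$$

In particular, $\|\Pi_h\lambda_h+f\|_\Gamma\le ch$. Taking $t=u_a+\min\{1,u_b-u_a\}$ in (3.7) gives $\sum_{m_i<0}|m_i|\le c\,\mathcal E^2$. This sum bounds the $L^1$-norm of the negative part of $\Pi_h\lambda_h$, so $\|f^+\|_{L^1(\Gamma)}\le ch$.

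Let $M=\max f^+$. By Hölder continuity, $f^+\ge M/2$ on a set whose measure is at least a constant times $M^4$. Thus $M\le ch^{1/5}$. Finally, test (4.8) with $z_h$ and use $(\lambda_h,z_h)_\Gamma\le0$:

$$\|z_h\|_\Gamma^2\le cM\|z_h\|_{L^1(\Gamma)}+ch^{2r}\le c(h^{11/5}+h^{2r}).$$

With (4.1), this completes the proof. ∎

**Remark 4.4.** The exponent $\vartheta$ is not explicit, since it depends on the continuation from the inactive part of $\Gamma$. We do not claim the order $3/2$ when active control bounds and a degenerate contact set occur together. On an L-shaped domain, parts (ii) and (iii) give every order below $7/6$.

## 5. Error estimates for the standard scheme

Let $T_h=T_h^{\rm st}$ and $e_h=S_h\bar u-\bar y$. On a nonconvex domain, the interior estimate for $e_h$ contains a pollution term of order $h^{2s}$. Used directly in (4.2), it would give only the order $h^s$. The next lemma attaches a small factor to this term.

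**Lemma 5.1.** *Let $\Gamma_0\supset\Sigma$ be relatively open and $\theta\in(0,1)$. Uniformly for bounded $\sigma$,*

$$|\langle\sigma,e_h\rangle|\le c\big(h^2|\log h|+h^{2s}\|q_\sigma\|_{L^1(\Gamma_0)}^\theta\big).$$

*Proof.* We first show, by the argument of Nitsche and Schatz [18], that

$$\|\omega e_h\|_{H^1(\Omega)}\le ch\quad\text{for every smooth }\omega\text{ vanishing near }\Sigma.\tag{5.1}$$

The function $z_h=I_h\bar y-R_h\bar y$ satisfies $\|z_h\|_{H^1}\le ch^s$ and $\|z_h\|_\Omega\le ch^{2s}$. Put $\zeta_h=I_h(\omega^2z_h)$. Since $z_h$ is piecewise affine, $\|\omega^2z_h-\zeta_h\|_{H^1}\le ch\|z_h\|_{H^1}$. By Proposition 2.1(iii), $\bar y$ is in $H^2$ near $\operatorname{supp}\omega$. Hence

$$
\begin{aligned}
\|\omega z_h\|_{H^1}^2&=a(z_h,\omega^2z_h-\zeta_h)+a(I_h\bar y-\bar y,\zeta_h)+\|z_h\nabla\omega\|_\Omega^2\\
&\le ch^{1+2s}+ch\big(\|\omega z_h\|_{H^1}+h^{1+s}\big)+ch^{4s}.
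\end{aligned}
$$

As $s>\frac12$, this gives $\|\omega z_h\|_{H^1}\le ch$, and (5.1) follows.

Take $U\supset\Sigma$ from Proposition 2.4(i), disjoint from $\operatorname{supp}\chi$. Let $\eta\in C_c^\infty(U)$ equal one near $\Sigma$, with $\eta=0$ if $\Sigma$ is empty. By (2.4),

$$\langle\sigma,e_h\rangle=a(e_h,\chi w_\sigma)+a(e_h,(1-\eta)Gf_\sigma)+a(e_h,\eta Gf_\sigma).$$

The first term is covered by (3.5). In the second, $(1-\eta)Gf_\sigma$ is bounded in $H^2(\Omega)$ and vanishes near $\Sigma$. Subtracting its interpolant and using (5.1) bounds this term by $ch^2$. For the third, $\eta f_\sigma=0$ and (2.1) give

$$\|\eta Gf_\sigma\|_{H^{1+s}(\Omega)}\le c\|q_\sigma\|_{H^1(\Omega\cap U)}\le c\|q_\sigma\|_{L^1(\Gamma_0)}^\theta.$$

Galerkin orthogonality and (3.1) supply the factor $h^{2s}$. ∎

**Theorem 5.2.** *Let Assumptions 1.1 and 1.2 hold, and let $T_h=T_h^{\rm st}$.*

(i) *If $u_a<\bar u<u_b$ on $\Sigma$, then $\operatorname{err}\le c(h|\log h|^{1/2}+\kappa)$.*

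(ii) *If (Q) holds, then $\operatorname{err}\le c(h+\kappa)$.*

*Proof.* Put $X=\mathcal E+h+\kappa$. Since $N(\sigma)$ is bounded, Lemma 4.1 gives

$$X^2\le c(h^2+\kappa^2+|\langle\sigma,e_h\rangle|),\qquad\|q_\sigma\|_{L^1(\Gamma_0)}\le cX$$

for every $\Gamma_0$ admissible there.

In case (i), continuity of $\bar u$ allows us to take $\Gamma_0\supset\Sigma$. Choose $\theta\in(0,1)$ with $\theta\ge2-2s$. Lemma 5.1 yields

$$X^2\le c\big(h^2|\log h|+\kappa^2+h^{2-\theta}X^\theta\big).$$

In case (ii), Lemma 4.2 and (3.3) give $|\langle\sigma,e_h\rangle|\le chX$. In both cases Young's inequality and (4.1) finish the proof. ∎

## 6. An example

We show that the rate in (1.1) is attained, even with inactive control bounds. It is known that the pointwise error of linear elements can contain a logarithm for smooth solutions [2, 13]. We derive the expansion that we need, and then choose a contact set that transfers the logarithm to the control.

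Let $\Omega=(-1,1)^2$, $K=[-\frac12,\frac12]^2$, $\nu=1$, $u_a=0$ and $u_b=2$. Divide $\Omega$ into squares of side $h=2^{-n}$. Cut the squares of the first quadrant along the diagonal of slope $-1$, and reflect this pattern in both axes. The mesh size is $\sqrt2\,h$.

**Theorem 6.1.** *In this setting there are a smooth $y_d$ and a Lipschitz continuous $y_c$ such that Assumption 1.2 holds, $u_a<\bar u<u_b$ on $\Gamma$, and the following is true. Along a sequence $h\to0$, the standard scheme with any parameters satisfying $\kappa\le h$ has*

$$\|\bar u-u_h\|_\Gamma\ge c_1h|\log h|^{1/2},\qquad c_1>0.$$

For the same data and $\kappa\le h^{3/2}$, the Green scheme has error $O(h^{3/2})$ by Theorem 4.3(ii).

*Proof.* Put $\bar y=\cosh x_1+\cosh x_2$ and $\bar u\equiv\sinh1$, so that $\bar y=S\bar u$.

*Step 1: the error of the state equation.* We claim that, uniformly for $x\in K$,

$$e_h(x)=\frac{h^2}{3\pi}\log\frac1{|x|+h}+O(h^2|\log h|^{1/2}).\tag{6.1}$$

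Define $g_h\in V_h$ by $a(z_h,g_h)=z_h(x)$ for all $z_h\in V_h$. An inverse estimate and (3.1) give $\|(G-G_h)f\|_{L^\infty}\le ch\|f\|_\Omega$. By duality, $\|q_{\delta_x}-g_h\|_\Omega\le ch$. Since $q_{\delta_x}(\zeta)=-\frac1{2\pi}\log|\zeta-x|+O(1)$, an inverse estimate on each triangle yields

$$g_h(\zeta)=\frac1{2\pi}\log\frac1{|\zeta-x|+h}+O(1)\qquad(\zeta\in\bar\Omega).$$

In particular, $g_h$ is bounded on $\Gamma$, and $\|g_h\|_{H^1(\Omega)}^2=g_h(x)\le c|\log h|$.

Let $Q$ be a square of the first quadrant with centre $(p_1,p_2)$. Let $z_{00},z_{10},z_{01},z_{11}$ be the values of $z_h\in V_h$ at its corners. For $k=1,2$ we have $\partial_k(\bar y-I_h\bar y)=(\zeta_k-p_k)\cosh p_k+O(h^2)$ on $Q$, and

$$\int_Q(\zeta_k-p_k)\,\partial_kz_h\,d\zeta=\frac{h^2}{12}(z_{11}-z_{01}-z_{10}+z_{00}).$$

The sum over the quadrant telescopes in the direction transverse to $k$. Summation by parts in direction $k$ leaves $\frac{h^2}{12}\cosh(h/2)z_h(0)$, together with $O(h^2)$ times values of $z_h$ on $\Gamma$ and $L^1$-norms of $z_h$ on the sides of the quadrant. Adding both values of $k$ and all four quadrants, we get

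$$a(\bar y-I_h\bar y,z_h)=\tfrac23h^2\cosh(h/2)\,z_h(0)+O(h^2)\big(\|z_h\|_{H^1(\Omega)}+\|z_h\|_{L^\infty(\Gamma)}\big).$$

For $z_h=g_h$, the left-hand side is $(R_h\bar y-I_h\bar y)(x)=e_h(x)+O(h^2)$. This proves (6.1).

*Step 2: the data.* Let $L\ge1$ be a constant, fixed in Step 3. Choose dyadic $h_j\to0$ such that the numbers $\varrho_j=(Lh_j|\log h_j|^{1/2})^{1/2}$ satisfy $\varrho_1<\frac12$ and $2\varrho_{j+1}\le h_j\le\varrho_j$. Set

$$\mathcal A=\{0\}\cup\{(\pm\varrho_j,0):j\ge1\},\qquad y_c=\bar y-\operatorname{dist}(\cdot,\mathcal A),\qquad y_d=\bar y+\bar u-f_{\delta_0}.$$

The control $\hat u\equiv2$ satisfies Assumption 1.2. With $\mu=\delta_0$, (2.4) and $G1=1$ give $\lambda=0$. Hence $\bar u$ is optimal.

Let $h=h_j$, $\varrho=\varrho_j$ and $\beta=h^2|\log h|/(6\pi)$, with $j\to\infty$. By (6.1),

$$
\begin{gathered}
e_h(x)=2\beta+o(\beta)\ \text{ for }|x|\le h,\qquad e_h(\pm\varrho,0)=\beta+o(\beta),\\
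e_h\ge-o(\beta)\ \text{ in }K.
\end{gathered}\tag{6.2}
$$

Put $F(w)=J(S_h(\bar u+w),\bar u+w)-J(S_h\bar u,\bar u)$. Since $\bar u+\tau G(\bar y-y_d)=T^*\delta_0$, (3.1) gives

$$(Sw)(0)-ch\|w\|_\Gamma\le F(w)\le(Sw)(0)+ch\|w\|_\Gamma+c\|w\|_\Gamma^2,\tag{6.3}$$

with $c$ independent of $L$. Note that $h\beta^{1/2}$ and $\kappa^2$ are $o(\beta)$.

*Step 3: a competitor.* The function

$$z=-\tfrac78\beta\,\bar y+2\beta\varrho^{-2}(\cosh x_1-\cosh x_2)$$

solves $Az=0$. Let $w^*=\Pi_h\partial_nz$. Then

$$\|w^*\|_{L^\infty(\Gamma)}\le\|\partial_nz\|_{L^\infty(\Gamma)}\le c\beta\varrho^{-2}\le c\beta^{1/2}/L,$$

again with $c$ independent of $L$. By (2.3), (3.3) and the self-adjointness of $\Pi_h$,

$$\|S_hw^*-z\|_{C(K)}\le ch\|\partial_nz\|_\Gamma=o(\beta).$$

On the $x_1$-axis we have $z(t,0)\ge-\frac74\beta+(1-o(1))\beta t^2/\varrho^2$. Every point $(t,0)\in\mathcal A$ has $|t|\le h$, $|t|=\varrho$, or $|t|\ge2\varrho$. In each case, (6.2) gives $e_h+S_hw^*\ge\beta/4-o(\beta)$ at that point.

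By (3.3) and Proposition 2.1(i), the Lipschitz constant of $e_h+S_hw^*$ on $K$ tends to zero. Thus, for large $j$,

$$S_h(\bar u+w^*)-y_c=e_h+S_hw^*+\operatorname{dist}(\cdot,\mathcal A)\ge0\quad\text{in }K,$$

and $(\bar u+w^*,0)$ is feasible. We now fix $L$ so large that (6.3) gives

$$F(w^*)\le-\tfrac74\beta+c\beta/L^2+o(\beta)\le-\tfrac32\beta.$$

*Step 4: the lower bound.* Let $w=u_h-\bar u$. We may assume $\|w\|_\Gamma\le\beta^{1/2}$, since otherwise the claim holds. Optimality and (3.8) give $F(w)\le F(w^*)+c\kappa^2$. Feasibility, (3.8), (3.3) and (6.2) give $(Sw)(\pm\varrho,0)\ge-\beta-o(\beta)$. By Taylor's formula and Proposition 2.1(i),

$$(Sw)(0)\ge\tfrac12\big[(Sw)(\varrho,0)+(Sw)(-\varrho,0)\big]-c\varrho^2\|w\|_\Gamma.$$

With (6.3) we conclude that

$$-\tfrac32\beta\ge-\beta-o(\beta)-c\varrho^2\|w\|_\Gamma.$$

So $\|w\|_\Gamma$ is at least a positive multiple of $\beta/\varrho^2=h|\log h|^{1/2}/(6\pi L)$. ∎
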